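\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\fomc}{\textsc{fomc}}
\newcommand{\wfomc}{\textsc{wfomc}}
\newcommand{\EG}{\mathit{EssentialGraph}}
\newcommand{\ED}{\mathit{EssentialDAG}}
\newcommand{\Size}{\mathit{Size}}
\newcommand{\Mem}{\mathit{Member}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bk}{{\bm k}}
\newcommand{\bp}{{\bm p}}
\newcommand{\br}{{\bm r}}
\newcommand{\bt}{{\bm t}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bo}{{\bm 0}}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}

\title{Counting Markov Equivalence Classes of Arbitrary Size\\ and Indegree with Logical Constraints}
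\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Markov Equivalence Classes (MECs) on $n$ nodes whose essential graph satisfies a fixed sentence of two-variable logic with counting quantifiers (C$^2$) can be counted, with weights, in time polynomial in $n$. Bizzaro, Serafini and Malhotra proved this for MECs of size one and constant indegree, and left larger classes to future work. We remove both restrictions. We also study the cost of prescribing the size $s$ of the class. The count can then be computed in time $n^{O(1)}2^{s^{O(1/\log\log s)}}$, and in time polynomial in $n$ and $s$ when the indegree is constant. For unbounded indegree, and with cardinality constraints, the problem is $\#\mathrm P_1$-hard already for $s\le n^{O(\log\log n)}$. Hence our dependence on $s$ is optimal up to the hidden constant, unless all of $\#\mathrm P_1$ can be computed in subexponential time.
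\end{abstract}

\section{Introduction}

We give a polynomial-time algorithm for counting Markov Equivalence Classes (MECs) of Directed Acyclic Graphs (DAGs) subject to logical constraints. An MEC is represented by its \emph{essential graph}. The directed edges of this graph are the causal relations whose direction is determined by conditional independences, and the other edges are undirected. A constraint on the essential graph can therefore describe both the topology of a model and what can be learnt about it. An example is: ``every treatment has an undirected edge to at most two covariates, and a directed edge to some outcome''.

Bizzaro, Serafini and Malhotra \cite{BSM} formulated such questions as Weighted First-Order Model Counting (WFOMC). Their main theorem states that $\wfomc(\Phi\land\ED(R,d),n)$ is computable in time polynomial in $n$, for every C$^2$ sentence $\Phi$ and every constant $d$. The axiom says that $R$ is a DAG which is alone in its MEC and has indegrees at most $d$. Thus undirected edges are excluded. Moreover, the degree of their polynomial grows with $d$, because their algorithm records the types of the parents of each node.

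We prove the following for every fixed C$^2$ sentence, possibly with cardinality constraints.
\begin{enumerate}
\item WFOMC over \emph{all} essential graphs takes polynomial time, and so does WFOMC over all essential DAGs. An indegree bound may be given in the input without affecting the exponent. The sentence may also refer to a member of the class (Theorem~\ref{thm:main}).
\item WFOMC over the MECs of size exactly $s$ takes time $n^{O(1)}2^{s^{O(1/\log\log s)}}$. For constant indegree it takes time polynomial in $n$ and $s$ (Theorem~\ref{thm:size}). The theorem of \cite{BSM} is the case $s=1$ of the latter statement.
\end{enumerate}
We also exhibit a sentence for which the second problem is $\#\mathrm P_1$-hard with $s\le n^{O(\log\log n)}$. So, for unbounded indegree, no algorithm is polynomial in $n$ and $s$ unless $\mathrm{EXP}=\mathrm{NEXP}$ (Theorem~\ref{thm:hard}).

The main idea is to avoid recording parent sets. We apply inclusion-exclusion to the places where a graph fails to be essential. These failures group the nodes into \emph{clusters}, and all nodes of a cluster have the same parents outside it. A cluster can then be treated as one node of an ordinary DAG.

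Sections~\ref{sec:related} and~\ref{sec:background} cover earlier work and preliminaries. Section~\ref{sec:main} treats essential graphs, and Section~\ref{sec:size} treats prescribed class sizes. Section~\ref{sec:edges} works out a special case, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Essential graphs were characterized by Andersson, Madigan and Perlman \cite{AMP}. Studen\'y \cite{Studeny} gave a characterization through the legal merging of components, of which our Proposition~\ref{prop:anchor} is a form. Steinsky \cite{Steinsky03} counted essential DAGs by adapting Robinson's inclusion-exclusion for DAGs \cite{Robinson}, which we also use. Formulas for larger classes, without logical constraints, appear in \cite{Gillispie,Steinsky13}.

The size of one given MEC can be found by the root-picking recursion of \cite{HJY}, and in polynomial time by \cite{WBL}. Root picking underlies our Propositions~\ref{prop:source} and~\ref{prop:profile}. Labelled chordal graphs were counted through clique decompositions by Wormald \cite{Wormald}, and in polynomial time in \cite{HLV}. We need a version with types and a weight on every clique, and we derive one directly.

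WFOMC is tractable for FO$^2$ \cite{VMD,Beame} and C$^2$ \cite{Kuzelka}, and hard for FO$^3$ \cite{Beame}. It stays tractable under axioms such as acyclicity and connectivity \cite{MBS,Bridging}, but not with two linear orders \cite{TwoRelations}. Our outer recursion follows the counting by splitting of \cite{MBS,BSM}. Zou et al.\ \cite{Zou} count graphs of bounded treewidth under monadic second-order constraints. This does not cover our setting, since even essential DAGs of indegree two have unbounded treewidth. We know of no earlier extension of the theorem of \cite{BSM} to unbounded indegree or to larger classes.

\section{Background}\label{sec:background}

\subsection{Notation and Basic Combinatorics}

Every node has a \emph{type} in $[u]=\{1,\dots,u\}$, where $u$ is a constant. The vector $\tau(X)\in\mathbb N^u$ counts the nodes of each type in $X$. For vectors we put $|\bk|=\sum_i k_i$, $\bk!=\prod_i k_i!$, $\binom{\bk}{\br}=\prod_i\binom{k_i}{r_i}$ and $\bz^\bk=\prod_i z_i^{k_i}$. We write $T+v$ for $T\cup\{v\}$, and we set $0^0=1$.

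The \emph{generating function} of a family of weighted structures on typed sets is $\sum_\bk a_\bk\bz^\bk/\bk!$, where $a_\bk$ is the total weight of the structures on one fixed set $X$ with $\tau(X)=\bk$. Products of generating functions describe splittings of the node set. If $F$ has no constant term, then $\exp F$ describes partitions into blocks with an $F$-structure on each block. This is the \emph{exponential formula}.

\subsection{Markov Equivalence and Essential Graphs}

Our graphs have no loops, and two nodes are joined by at most one edge. An edge is either an \emph{arrow} $a\to b$ or a \emph{line} $a-b$. A \emph{component} is a connected component of the lines. A set is \emph{complete} if its nodes are pairwise joined by lines. A \emph{clique} is a nonempty complete set, not necessarily maximal.

An undirected graph is \emph{chordal} if it has no induced cycle of length at least four. A node is \emph{simplicial} if its neighbours form a complete set. We use two facts due to Dirac \cite{Dirac}. First, gluing chordal graphs along a complete set gives a chordal graph. Second, a chordal graph is complete or has two nonadjacent simplicial nodes. Hence there is a simplicial node outside any complete proper subset.

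\begin{definition}[Orientations]
Let $T$ be a complete set of a chordal graph $G$. A \emph{$T$-orientation} directs all edges not contained in $T$ so that there is no directed cycle, no edge points into $T$, and the parents of each node are pairwise adjacent. The number of $T$-orientations is $o_G(T)$.
\end{definition}

Two DAGs are Markov equivalent when they agree on adjacencies and on induced subgraphs $a\to b\leftarrow c$. The essential graph of an MEC has an arrow where all members agree on the direction of an edge, and a line where they disagree.

\begin{definition}[Admissible Graph]
A graph is \emph{admissible} if its components are chordal, all nodes of a component have the same parents, and the arrows induce an acyclic digraph on the components.
\end{definition}

Equivalently, it is a chain graph with chordal components and no induced $a\to b-c$.

\begin{theorem}[\cite{AMP}; see also \cite{HJY}]\label{thm:amp}
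A graph is essential if and only if it is admissible and every arrow $a\to b$ is \emph{strongly protected}, meaning that one of the following holds:
\begin{enumerate}
\item[(a)] $a$ has a parent not adjacent to $b$;
\item[(b)] $b$ has a parent different from $a$ and not adjacent to $a$;
\item[(c)] $b$ has a parent that is a child of $a$;
\item[(d)] $b$ has two nonadjacent parents, both joined to $a$ by lines.
\end{enumerate}
The members of its MEC are obtained by choosing an $\emptyset$-orientation of each component independently.
\end{theorem}

For a nonempty subset $K$ of a component of an admissible graph, let $\pa(K)$ be the common parent set of its nodes, and let $\fa(K)=K\cup\pa(K)$. The \emph{width} of the graph is the maximum of $|\fa(K)|$ over its cliques $K$.

\begin{remark}\label{rem:width}
If an essential graph has width $d+1$, then every member of its MEC has maximum indegree $d$. Indeed, a node and its parents inside its component form a clique $K$, so its indegree is $|\fa(K)|-1$. Conversely, the last node of any clique $K$ has indegree at least $|\fa(K)|-1$.
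\end{remark}

For a component $Y$ of $G-T$, let $Q_Y\subseteq T$ be the set of nodes of $T$ with a neighbour in $Y$, and let $G_Y=G[Q_Y\cup Y]$.

\begin{proposition}\label{prop:source}
Let $T$ be a complete set of a chordal graph $G$.
\begin{enumerate}
\item[(i)] $1\le o_G(T)\le o_G(\emptyset)/|T|!$.
\item[(ii)] A $T$-orientation is an independent choice of a $Q_Y$-orientation of each $G_Y$.
\item[(iii)] In a $T$-orientation, each component $Y$ of $G-T$ has a unique node without parents in $Y$, its \emph{source}. The source is adjacent to all of $Q_Y$, and every induced path in $Y$ starting at the source is directed away from it.
\item[(iv)] If $v\notin T$ and $T+v$ is complete, then the $T$-orientations in which $v$ is a source correspond bijectively to the $(T+v)$-orientations.
\end{enumerate}
\end{proposition}
\begin{proof}
Delete simplicial nodes outside $T$ one at a time, giving each its remaining neighbours as parents. This produces a $T$-orientation. Any $T$-orientation and any linear order on $T$ together give an $\emptyset$-orientation. This proves (i). Parts (ii) and (iv) follow from the definition.

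For (iii), acyclicity gives a node $v_0\in Y$ without parents in $Y$. On an induced path $v_0,v_1,\dots$ in $Y$ we have $v_0\to v_1$. Also $v_{i-1}\to v_i$ forces $v_i\to v_{i+1}$, since parents are adjacent. So every other node of $Y$ has a parent in $Y$. If $t\in T$ is adjacent to $v_i$ with $i\ge1$, then $t$ and $v_{i-1}$ are parents of $v_i$ and hence adjacent. By induction, $t$ is adjacent to $v_0$.
\end{proof}

\subsection{Weighted First-Order Model Counting}

C$^2$ is function-free first-order logic with equality, two variables, unary and binary predicates, and the quantifiers $\exists^{=k},\exists^{\le k},\exists^{\ge k}$. A \emph{cardinality constraint} compares the number $|P|$ of true ground atoms of a predicate $P$ with a given number. Each predicate has two rational weights, one for its true and one for its false ground atoms. The weight of an interpretation is the product over all ground atoms. Then $\wfomc(\Psi,n)$ is the total weight of the models of $\Psi$ on $[n]$, and $\fomc(\Psi,n)$ is their number.

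The sentence is always fixed. The weights and the numbers in cardinality constraints are part of the input. We write $\poly(n)$ for a polynomial in $n$ and their bit length, whose degree depends only on the sentence. The class $\#\mathrm P_1$ consists of the $\#\mathrm P$ functions with unary input.

\begin{theorem}[\cite{VMD,Kuzelka}]\label{thm:reduction}
For every C$^2$ sentence $\Phi$ with cardinality constraints there is a quantifier-free $\phi(x,y)$, over a larger vocabulary, with the following property. For any axiom $\Lambda$ on the original predicates, $\wfomc(\Phi\land\Lambda,n)$ can be computed in time $\poly(n)$ with an oracle that returns $\wfomc(\forall xy.\phi\land\Lambda,n)$ for given rational weights.
\end{theorem}

A \emph{$1$-type} assigns truth values to the atoms in the single variable $x$. A \emph{$2$-table} assigns truth values to the atoms containing both $x$ and $y$, where $x\ne y$. The weight of either is the product of the weights of its literals.

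\section{Counting with Essential Graph Axiom}\label{sec:main}

We read an irreflexive relation $R$ as a graph: $R(a,b)\land R(b,a)$ is a line, and $R(a,b)\land\neg R(b,a)$ is an arrow $a\to b$.

\begin{definition}
The axiom $\EG(R,d)$ says that $R$ is the essential graph of an MEC whose members have indegrees at most $d$. In its presence, $\Mem(D,R)$ says that $D$ is a DAG in this MEC, and $\Size(R,s)$ says that this MEC has exactly $s$ members.
\end{definition}

We assume $d\le n$. The choice $d=n$ imposes no bound.

We first remove the logic. By Theorem~\ref{thm:reduction} it suffices to treat $\Psi=\forall xy.\phi\land\EG(R,d)$. Our types are the $1$-types satisfying $\phi(x,x)\land\neg R(x,x)$, with weights $w_1,\dots,w_u$. For $x$ of type $i$ and $y$ of type $j$, consider the $2$-tables satisfying $\phi(x,y)\land\phi(y,x)$. Let $\alpha_{ij}$, $\beta_{ij}$ and $\gamma_{ij}$ be the total weight of those with an arrow $x\to y$, with a line, and with no edge, respectively. Once the types and $R$ are fixed, the $2$-tables of different pairs are chosen independently. So each pair contributes one of these factors.

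We may assume that all $\gamma_{ij}=1$. If none is zero, divide $\alpha_{ij}$ and $\beta_{ij}$ by $\gamma_{ij}=\gamma_{ji}$, and restore one factor $\gamma_{ij}$ per pair at the end. The restored product depends only on the number of nodes of each type. If some $\gamma_{ij}$ is zero, add an indeterminate to all of them. The count becomes a polynomial of degree at most $\binom n2$ in it, which we interpolate from small integers at which no shifted $\gamma_{ij}$ vanishes.

For a connected chordal graph $U$, let $\theta(U)$ be the product of $\beta_{ij}$ over its lines. For an admissible graph $G$, let $W(G)$ be the product of $\theta$ over its components and of $\alpha_{ij}$ over its arrows. Let $E(\bk)$ be the sum of $W(G)$ over the essential graphs of width at most $d+1$ on a fixed set $V$ with $\tau(V)=\bk$, with $E(\bo)=1$. By Remark~\ref{rem:width},
\begin{equation}\label{eq:wfomc}
\wfomc(\Psi,n)=\sum_{|\bk|=n}\frac{n!}{\bk!}\,E(\bk)\prod_i w_i^{k_i}.
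\end{equation}
We will use the abbreviations
\[
\alpha^{\bp,\bk}=\prod_{i,j}\alpha_{ij}^{p_ik_j},\qquad
\beta^{\bt,\bk}=\prod_{i,j}\beta_{ij}^{t_ik_j},\qquad
\beta^{\bk}=\prod_i\beta_{ii}^{\binom{k_i}{2}}\prod_{i<j}\beta_{ij}^{k_ik_j}.
\]

\subsection{From Essential Graphs to Clusters}

In this subsection $\theta$ may be any weight that is invariant under type-preserving isomorphisms and takes values in a commutative $\mathbb Q$-algebra. We will use this freedom twice.

\begin{definition}[Anchor]
A component $L$ of an admissible graph is \emph{anchored} if $\pa(L)=\fa(K)$ for some clique $K$, called its \emph{anchor}.
\end{definition}

The anchor is unique, because $K$ consists of the nodes of $\fa(K)$ with no child in $\fa(K)$.

\begin{proposition}[cf.\ \cite{Studeny}]\label{prop:anchor}
An admissible graph is essential if and only if it has no anchored component.
\end{proposition}
\begin{proof}
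Let $K$ be the anchor of $L$, and take $a\in K$ and $b\in L$. All parents of $a$ are parents of $b$. Every parent of $b$ is a parent of $a$ or lies in the clique $K$. So (a)--(d) of Theorem~\ref{thm:amp} fail for $a\to b$.

Conversely, suppose they fail for $a\to b$, where $a$ and $b$ lie in components $U$ and $L$. Put $K=\pa(L)\cap U$. Since (a) fails, each parent of $a$ is adjacent to $b$, and by acyclicity it is a parent of $b$. Since (b) and (c) fail, each parent of $b$ other than $a$ is a parent of $a$ or is joined to $a$ by a line. Thus $\pa(L)=K\cup\pa(U)$. Since (d) fails, $K$ is a clique.
\end{proof}

\begin{definition}[Cluster]
A \emph{cluster} is an admissible graph in which all components but one are anchored. The remaining component is its \emph{root}. The \emph{sign} of a cluster with $c$ components is $(-1)^{c-1}$. We let $A_\bp$ be the generating function of the clusters $G$ of width at most $d+1-|\bp|$, weighted by $\mathrm{sign}(G)\,W(G)\,\alpha^{\bp,\tau(G)}$.
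\end{definition}

The root is the only component without parents. The series $A_\bp$ describes a cluster whose nodes all receive arrows from one external set $P$ with $\tau(P)=\bp$. It is zero when $|\bp|>d$.

\begin{example}
With one type, the clusters on $\{a,b\}$ are $a-b$, $a\to b$ and $b\to a$. So for $d\ge1$ we have $A_0=z+(\beta-2\alpha)z^2/2+\cdots$.
\end{example}

\begin{proposition}\label{prop:outer}
For $\bk\ne\bo$,
\begin{equation}\label{eq:outer}
E(\bk)=-\sum_{\substack{\bk'+\bk''=\bk\\ \bk'\ne\bo}}\frac{\bk!}{\bk''!}\,E(\bk'')\;
[\bz^{\bk'}]\exp\Big(-\sum_{\bp\le\bk''}\binom{\bk''}{\bp}A_\bp\Big).
\end{equation}
\end{proposition}
\begin{proof}
A \emph{marked graph} is an admissible graph $G$ on $V$ of width at most $d+1$, together with a set $M$ of anchored components. By Proposition~\ref{prop:anchor} and inclusion-exclusion, $E(\bk)$ is the sum of $(-1)^{|M|}W(G)$ over all marked graphs.

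An \emph{assembly} on $V$ is a partition of $V$ into blocks, with a cluster on each block $B$ and a set $P_B\subseteq V\setminus B$, subject to two conditions:
\begin{itemize}
\item the cluster on $B$ has width at most $d+1-|P_B|$;
\item the digraph on blocks, with $B'\to B$ whenever $P_B$ meets $B'$, is acyclic.
\end{itemize}
Its weight is the product, over the blocks $B$, of the weight of the cluster on $B$ in $A_{\tau(P_B)}$. We construct a weight-preserving bijection from marked graphs to assemblies.

Given $(G,M)$, link each marked component to the component containing its anchor. Links run against arrows, so they form a forest whose roots are the unmarked components. Let $B$ be the union of one tree, with root $U$, and put $P_B=\pa(U)$. The other components in $B$ are descendants of $U$, so $P_B\cap B=\emptyset$.

If $L\subseteq B$ is marked and has anchor $K$, then $K\subseteq B$ and $\pa(L)=K\cup\pa(K)$. By induction down the tree, every node of $B$ has exactly $P_B$ as its set of parents outside $B$. Hence $G[B]$ is a cluster with root $U$. For each of its cliques, the set $\fa$ in $G$ is the disjoint union of $P_B$ and the set $\fa$ in $G[B]$. This gives the first condition. If $P_B$ meets $B'$, then the root of $B'$ is a proper ancestor of the root of $B$. This gives the second.

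Conversely, given an assembly, draw all arrows from $P_B$ to $B$ for each block, and mark the non-root components of the clusters. The two conditions make the result an admissible graph of width at most $d+1$. Each marked component keeps its anchor, because $P_B$ is added to both sides of $\pa(L)=\fa(K)$. The two maps are mutually inverse and preserve signed weights. So $E(\bk)$ is the total weight of the assemblies on $V$.

Call a block a \emph{sink} if it meets no set $P_B$. Every assembly on $V\ne\emptyset$ has a sink. Therefore the sum of $(-1)^{|J|}$ times the weight, over all assemblies and all sets $J$ of their sinks, is zero. Group the terms by $V'=\bigcup J$, and put $V''=V\setminus V'$, $\bk'=\tau(V')$ and $\bk''=\tau(V'')$. The blocks outside $J$ form an arbitrary assembly on $V''$, and contribute $E(\bk'')$. The blocks in $J$ partition $V'$, and each independently chooses a set $P_B\subseteq V''$ and a cluster. By the exponential formula they contribute $\bk'!$ times the coefficient in \eqref{eq:outer}. There are $\binom{\bk}{\bk'}$ choices of $V'$. Isolating the term $V'=\emptyset$ gives \eqref{eq:outer}.
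\end{proof}

Put $F_\bp=\exp(-A_\bp)$ if $|\bp|\le d+1$, and $F_\bp=0$ otherwise.

\begin{proposition}\label{prop:root}
$A_\bp$ is the generating function of the nonempty connected chordal graphs $U$, weighted by
\[
\theta(U)\,\alpha^{\bp,\tau(U)}\prod_{K\text{ a clique of }U}F_{\bp+\tau(K)}.
\]
\end{proposition}
\begin{proof}
In a cluster with root $U$, link each other component to the component of its anchor. Removing $U$ splits this tree into subtrees. Let $B$ be the union of one of them, and let $K\subseteq U$ be the anchor of its top component. As in the previous proof, $B$ induces a cluster, and every node of $B$ has exactly $\fa(K)=K$ as its set of parents outside $B$. Conversely, attaching any set of clusters to each clique of $U$ in this way gives a cluster with root $U$.

The sign of the whole is the product of the negated signs of the attached clusters. The width bound holds exactly when, for every clique $K$ of $U$, we have $|\bp|+|K|\le d+1$ and the clusters attached to $K$ have width at most $d+1-|\bp|-|K|$. So by the exponential formula, $K$ contributes $F_{\bp+\tau(K)}$.
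\end{proof}

\subsection{Counting Clusters}

It remains to count chordal graphs with a weight on each clique.

\begin{definition}[Piece]
A \emph{piece over $S$} is a chordal graph on a disjoint union $S\cup X$ in which $S$ is complete, $X$ is nonempty and connected, and every node of $S$ has a neighbour in $X$. A \emph{core} of the piece is a nonempty set $K\subseteq X$ such that $S\cup K$ is complete.
\end{definition}

The next identity lets us count pieces without selecting a canonical core. For $S=\emptyset$ it is the familiar fact that the clique complex of a connected chordal graph has Euler characteristic one. Its use to remove a root is in the spirit of the dissymmetry theorem for trees.

\begin{proposition}\label{prop:euler}
In every piece, $\sum_{K\text{ a core}}(-1)^{|K|-1}=1$.
\end{proposition}
\begin{proof}
We use induction on $|X|$. If $|X|=1$, then $X$ is the only core. Otherwise take a simplicial node $v\in X$, and let $N\ne\emptyset$ be its set of neighbours in $X$. Deleting $v$ leaves a piece: $X\setminus\{v\}$ is connected, and every neighbour of $v$ in $S$ is adjacent to all of $N$. If $v$ is not adjacent to all of $S$, then no core contains $v$. If it is, the cores containing $v$ are the sets $J+v$ with $J\subseteq N$, and their signs cancel.
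\end{proof}

Fix $S$ with $\tau(S)=\bt$. Let $H_{\bp,\bt}$ be the generating function, with $\bz$ marking the nodes of $X$ only, of the pieces over $S$ weighted by
\begin{equation}\label{eq:pieceweight}
\alpha^{\bp,\tau(X)}\prod_{\text{lines meeting }X}\beta_{ij}\prod_{\text{cliques }Q\text{ meeting }X}F_{\bp+\tau(Q)}.
\end{equation}
Proposition~\ref{prop:root} says that $A_\bp=H_{\bp,\bo}$. Put $\rho_{\bp,\bt,\bk}=(-1)^{|\bk|-1}\alpha^{\bp,\bk}\beta^{\bt,\bk}\beta^{\bk}$.

\begin{proposition}\label{prop:inner}
With $\bk$ ranging over $1\le|\bk|\le d+1-|\bp|-|\bt|$,
\begin{equation}\label{eq:inner}
H_{\bp,\bt}=\sum_{\bk}\rho_{\bp,\bt,\bk}\frac{\bz^\bk}{\bk!}
\exp\bigg(\sum_{\br\le\bt+\bk}\Big[\binom{\bt+\bk}{\br}-\binom{\bt}{\br}\Big]\big(H_{\bp,\br}-H_{\bp+\br,\bo}\big)\bigg).
\end{equation}
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:euler}, we may sum over pairs of a piece $G$ and a core $K$, with the sign $(-1)^{|K|-1}$. Put $C=S\cup K$ and $\bk=\tau(K)$. For each component $Y$ of $G-C$, the graph $G_Y$ is a piece over $Q_Y\subseteq C$. The set $Q_Y$ meets $K$, because $X$ is connected. Conversely, glue to the complete graph on $C$ any set of pieces, each over a subset of $C$ that meets $K$. The result is chordal, and it is a piece over $S$ with core $K$.

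A clique meeting $X$ either lies in $C$ and meets $K$, or meets exactly one $Y$ and lies in $G_Y$. The same holds for lines. So the signed weight is the product of the weights \eqref{eq:pieceweight} of the $G_Y$, times
\[
\rho_{\bp,\bt,\bk}\prod_{Q\subseteq C,\ Q\cap K\ne\emptyset}F_{\bp+\tau(Q)}.
\]
This product vanishes if $|\bp|+|C|>d+1$. Otherwise the factor for $Q$ is $\exp(-H_{\bp+\tau(Q),\bo})$. The pieces glued along $Q$ contribute $\exp(H_{\bp,\tau(Q)})$. Finally, exactly $\binom{\bt+\bk}{\br}-\binom{\bt}{\br}$ sets $Q\subseteq C$ meet $K$ and have $\tau(Q)=\br$.
\end{proof}

\begin{algorithm}[ht]
\caption{WFOMC with $\EG(R,d)$}\label{alg:main}
\begin{algorithmic}[1]
\State $H_{\bp,\bt}\gets0$ for all $|\bp|+|\bt|\le d+1$
\For{$j=1,\dots,n$}
\State recompute all $H_{\bp,\bt}$ by \eqref{eq:inner}, keeping the terms of degree at most $j$
\EndFor
\State $E(\bo)\gets1$
\For{all $\bk$ with $1\le|\bk|\le n$, in order of increasing $|\bk|$}
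\State compute $E(\bk)$ by \eqref{eq:outer}, with $A_\bp=H_{\bp,\bo}$ for $|\bp|\le d$ and $A_\bp=0$ otherwise
\EndFor
\State \Return the sum \eqref{eq:wfomc}
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} combines the two recurrences. Every term of \eqref{eq:inner} has a factor $\bz^\bk$ with $\bk\ne\bo$, and it refers only to series in the table. So after round $j$ all series are correct up to degree $j$. There are $O(n^{2u})$ series with $O(n^u)$ coefficients each, whatever the value of $d$. Truncated products and exponentials of such series take time polynomial in $n$ and in the bit length of the coefficients.

This bit length is polynomial. Expand the factors $F$ in \eqref{eq:pieceweight}. A term then consists of a piece and of disjoint clusters assigned to its cliques, on $O(n)$ nodes in total. So $\bk!\,[\bz^\bk]H_{\bp,\bt}$ is a signed sum of $2^{O(n^2)}$ products of $O(n^2)$ of the numbers $\alpha_{ij},\beta_{ij}$. The same is true of $E(\bk)$. Hence the algorithm runs in time $\poly(n)$.

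A small change handles $\Mem(D,R)$. Types must now also satisfy $\neg D(x,x)$. In $\alpha_{ij}$ and $\gamma_{ij}$ we keep the $2$-tables in which $D$ agrees with $R$. In $\beta_{ij}$ we keep those with $D(x,y)\land\neg D(y,x)$, so $\beta$ need not be symmetric. By Theorem~\ref{thm:amp}, equation \eqref{eq:wfomc} holds with $\theta(U)$ equal to the sum, over the $\emptyset$-orientations of $U$, of the product of $\beta_{ij}$ over the oriented edges. Propositions~\ref{prop:outer} and~\ref{prop:root} apply to this $\theta$.

In \eqref{eq:pieceweight} we likewise sum over the $S$-orientations. By Proposition~\ref{prop:source}(ii)--(iv), an $S$-orientation of a piece amounts to a one-node core $\{v\}$, its source, and a $Q_Y$-orientation of $G_Y$ for each component $Y$ of $G-(S+v)$. This replaces Proposition~\ref{prop:euler} in the last proof. So \eqref{eq:inner} holds with the sum restricted to $|\bk|=1$, and the analysis of the algorithm is unchanged.

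Finally, $\ED(R,d)$ is equivalent to $\EG(R,d)\land\forall xy.\neg(R(x,y)\land R(y,x))$. We have proved our first main result.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a C$^2$ sentence, possibly with cardinality constraints. Given $n$ and $d\le n$,
\[
\wfomc(\Phi\land\EG(R,d),n)
\]
can be computed in time $\poly(n)$, with a polynomial that does not depend on $d$. The same holds with the axiom $\ED(R,d)$, and with $\EG(R,d)\land\Mem(D,R)$.
\end{theorem}

\begin{remark}
The theorem does not extend to two named members unless $\#\mathrm P_1\subseteq\mathrm{FP}$. If $\Phi$ makes $R$ complete, two members are two arbitrary linear orders. WFOMC for FO$^2$ with two linear orders is $\#\mathrm P_1$-hard \cite[Theorem~3.5]{TwoRelations}.
\end{remark}

\section{Counting with Class Size Axiom}\label{sec:size}

By Theorem~\ref{thm:amp}, the size of an MEC is the product of $o_U(\emptyset)$ over the components $U$ of its essential graph. Both the algorithm and the lower bound rest on a recursion for these numbers.

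\begin{proposition}\label{prop:profile}
Let $C$ be a clique of a chordal graph $G$, and let $Y$ range over the components of $G-C$. Write $o_Y$ for $o_{G_Y}$. For $T\subsetneq Q_Y$ put
\[
b_Y(T)=o_Y(T)-\sum_{v\in Q_Y\setminus T}o_Y(T+v).
\]
Then $b_Y(T)\ge0$, $o_G(C)=\prod_Y o_Y(Q_Y)$, and for every $T\subsetneq C$,
\begin{equation}\label{eq:profile}
o_G(T)=\sum_{v\in C\setminus T}o_G(T+v)+\sum_{Y:\,Q_Y\supsetneq T}\frac{b_Y(T)}{o_Y(Q_Y)}\,o_G(Q_Y).
\end{equation}
\end{proposition}
\begin{proof}
We use Proposition~\ref{prop:source} throughout. Part (ii) gives the formula for $o_G(C)$. For $T\subsetneq Q_Y$ the graph $G_Y-T$ is connected. By (iv), $b_Y(T)$ counts the $T$-orientations of $G_Y$ whose source lies in $Y$, so it is nonnegative.

Classify the $T$-orientations of $G$ by the source $v$ of the component $Z$ of $G-T$ that contains $C\setminus T$. By (iv), the cases $v\in C\setminus T$ give the first sum. Otherwise $v$ lies in some $Y\subseteq Z$, and so $Q_Y\not\subseteq T$. By (iii), $v$ is adjacent to all of $T$. Hence $Q_Y\supsetneq T$.

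For $t\in Q_Y\setminus T$, take an induced path from $v$ to $t$ inside $Y+t$. By (iii) it is directed, so $t$ has a parent in $Y$. Nodes outside $G_Y$ have no neighbours in $Y$, so none of them is a parent of $t$. Thus no arrow enters $G_Y$ from outside. The orientation therefore splits into one of the $b_Y(T)$ orientations of $G_Y$ and a $Q_Y$-orientation of $G-Y$.

Conversely, the union of any two such orientations is acyclic, and each node has all its parents in one of the two. So the union is a $T$-orientation in which the source of $Z$ lies in $Y$. By (ii), $o_{G-Y}(Q_Y)=o_G(Q_Y)/o_Y(Q_Y)$, which gives the second sum.
\end{proof}

\subsection{Upper Bound}

Let $\kappa$ be the largest integer with $\kappa\le d+1$ and $\kappa!\le s$. We work in the commutative $\mathbb Q$-algebra with basis $\langle1\rangle,\dots,\langle s\rangle$ and product $\langle a\rangle\langle b\rangle=\langle ab\rangle$, where $\langle a\rangle=0$ for $a>s$. Take $\theta(U)$ to be $\langle o_U(\emptyset)\rangle$ times the product of $\beta_{ij}$ over the lines of $U$. The count we want is then the coefficient of $\langle s\rangle$ in \eqref{eq:wfomc}. Propositions~\ref{prop:outer} and~\ref{prop:root} apply to this $\theta$, so we only need to compute the new series $A_\bp$.

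Call a piece $G$ over $S$ \emph{small} if $o_G(\emptyset)\le s$. Its \emph{profile} is the function $T\mapsto o_G(T)$ on the subsets of $S$. By Proposition~\ref{prop:source}(i), the profile of a small piece takes values in $[s]$. For $f\colon2^S\to[s]$, let $H_{\bp,S,f}$ be the generating function of the pieces over $S$ with profile $f$, weighted by \eqref{eq:pieceweight}. Proposition~\ref{prop:root} gives
\begin{equation}\label{eq:Asize}
A_\bp=\sum_f\langle f(\emptyset)\rangle H_{\bp,\emptyset,f}.
\end{equation}

We track profiles through gluing by means of a monoid. For a set $C$, consider the pairs $(m,q)$, where $m$ is a positive integer and $q$ is a vector of nonnegative integers $q_{T,Q}$ indexed by $T\subsetneq Q\subseteq C$. They form a commutative monoid under
\[
(m,q)(m',q')=(mm',\ mq'+m'q).
\]
For $Q\subseteq C$ and $f\colon2^Q\to[s]$, let $\xi(Q,f)=(f(Q),q)$, where $q_{T,Q}=f(T)-\sum_{v\in Q\setminus T}f(T+v)$ for $T\subsetneq Q$, and all other entries are zero. We ignore functions $f$ that give a negative entry, since they are not profiles.

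In Proposition~\ref{prop:profile}, let $(m,q)=\prod_Y\xi(Q_Y,o_Y)$. The ratios $q/m$ add under multiplication. So the proposition becomes
\begin{equation}\label{eq:decode}
o_G(C)=m,\qquad o_G(T)=\sum_{v\in C\setminus T}o_G(T+v)+\sum_{T\subsetneq Q\subseteq C}\frac{q_{T,Q}}{m}\,o_G(Q).
\end{equation}
Thus $(m,q)$ determines $o_G$ on all subsets of $C$. For $S\subseteq C$, we write $(m,q)\mapsto f$ if the values computed by \eqref{eq:decode} on the subsets of $S$ are those of $f$.

No entry decreases under multiplication. Hence the pairs with an entry above $s$ span an ideal of the monoid algebra. We pass to the quotient, in which these pairs are zero. At most $(s+1)^{3^{|C|}}$ pairs remain.

\begin{proposition}\label{prop:sizerec}
For each $\bk$, let $K$ be a new set with $\tau(K)=\bk$, and let $C=S\cup K$. Then
\begin{equation}\label{eq:sizerec}
H_{\bp,S,f}=\sum_\bk\rho_{\bp,\tau(S),\bk}\frac{\bz^\bk}{\bk!}\sum_{\xi\mapsto f}[\xi]
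\exp\bigg(\sum_{\substack{Q\subseteq C\\Q\cap K\ne\emptyset}}\Big(\sum_{f'}\xi(Q,f')H_{\bp,Q,f'}-A_{\bp+\tau(Q)}\Big)\bigg).
\end{equation}
Here $\bk\ne\bo$ ranges over the vectors with $|C|\le\min(\kappa,d+1-|\bp|)$, and $[\xi]$ takes the coefficient of the pair $\xi$ in the quotient algebra.
\end{proposition}
\begin{proof}
Repeat the proof of Proposition~\ref{prop:inner} for the pieces $G$ with profile $f$, tagging each $G_Y$ with $\xi(Q_Y,o_Y)$. By \eqref{eq:decode}, a glued piece has profile $f$ exactly when the product $\xi$ of its tags satisfies $\xi\mapsto f$. It remains to check that the three truncations in \eqref{eq:sizerec} lose no pair $(G,K)$ with $G$ small and $|\bp|+|C|\le d+1$.

First, $|C|!\le o_G(\emptyset)\le s$ by Proposition~\ref{prop:source}(i), so $|C|\le\kappa$. Second, a fixed $Q_Y$-orientation of $G-Y$ extends every $\emptyset$-orientation of $G_Y$ to one of $G$. So each $G_Y$ is small. Third, \eqref{eq:decode} gives $o_G(Q)\ge m$ for all $Q\subseteq C$. Therefore $m\le s$ and $q_{T,Q}\le o_G(T)\le s$.
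\end{proof}

\begin{theorem}\label{thm:size}
Let $\Phi$ be a C$^2$ sentence, possibly with cardinality constraints. Given $n$, $d$ and $s$,
\[
\wfomc(\Phi\land\EG(R,d)\land\Size(R,s),n)
\]
can be computed in time $\poly(n)\,(s+1)^{O(3^\kappa)}$. This is polynomial in $n$ and $s$ for each fixed $d$. For arbitrary $d$ it is at most $\poly(n)\,2^{s^{O(1/\log\log s)}}$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:main} with \eqref{eq:Asize} and \eqref{eq:sizerec} in place of \eqref{eq:inner}. We store one set $S$ for each vector $\tau(S)$ with $|S|\le\kappa$, and transfer profiles along type-preserving bijections. Each $S$ has at most $s^{2^\kappa}$ profiles. The coefficients lie in algebras of dimension at most $s(s+1)^{3^\kappa}$. Each stored rational coordinate is a sum of some of the terms considered in Section~\ref{sec:main}, so it has polynomial bit length. This gives the first bound. The other two follow from $\kappa\le d+1$ and $\kappa=O(\log s/\log\log s)$.
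\end{proof}

In particular, the time is polynomial in $n$ for all $s\le(\log n)^{O(1)}$, with no bound on the indegree.

\subsection{Lower Bound}

We now show that prescribing the size can force a family of sets to be an antichain. The sets will be subsets of a clique of logarithmic size, which keeps $s$ small.

\begin{proposition}\label{prop:split}
Let $G$ consist of a clique $C$ with $k$ nodes and an independent set of further nodes $y$, each with a nonempty neighbourhood $N(y)\subseteq C$. Put $g(r)=r\cdot r!\,(k-r)!$. Then $G$ is chordal and
\[
o_G(\emptyset)\ge k!+\sum_y g(|N(y)|),
\]
with equality if and only if no $N(y)$ is strictly contained in another. Moreover, $g$ is strictly convex on $\{1,\dots,k\}$.
\end{proposition}
\begin{proof}
The graph is obtained by gluing complete graphs to $C$, so it is chordal. For $Y=\{y\}$ we have $o_Y(Q_Y)=1$ and $b_Y(T)=(|N(y)|-|T|)!$. Unfolding \eqref{eq:profile} expresses $o_G(\emptyset)$ as a sum over sequences of steps from $\emptyset$ to $C$. A step either adds one node, with weight $1$, or \emph{jumps} through some $y$ from $T$ to $N(y)\supsetneq T$, with weight $(|N(y)|-|T|)!$.

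The sequences without jumps contribute $k!$. Those whose only jump is through $y$, with $|N(y)|=r$, contribute
\[
\sum_{j=0}^{r-1}\binom rj\,j!\,(r-j)!\,(k-r)!=g(r).
\]
Sequences with two or more jumps have positive weight, and they exist exactly when $N(y)\subsetneq N(y')$ for some $y,y'$.

The ratio $g(r+1)/g(r)=(r+2+1/r)/(k-r)$ is strictly increasing for $1\le r<k$. Hence $g(r-1)+g(r+1)\ge2\sqrt{g(r-1)g(r+1)}>2g(r)$ for $1<r<k$.
\end{proof}

Call a universally quantified conjunction of clauses \emph{aligned} if it has no equality and each predicate always occurs with the same tuple of distinct variables. There is no limit on arities or on the number of variables. The \emph{census problem} for such a sentence asks, given $2^\ell$ in unary with $\ell\ge1$ and a cardinality for each predicate, for the number of models on $\{0,1\}^\ell$ with these cardinalities.

\begin{proposition}\label{prop:aligned}
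There is an aligned sentence, containing a unary predicate, whose census problem is $\#\mathrm P_1$-hard.
\end{proposition}
\begin{proof}
By \cite[Theorem~3.1]{Beame}, there is a first-order sentence $\Theta$ for which $m\mapsto\fomc(\Theta,m)$ is $\#\mathrm P_1$-hard. Given $m\ge2$, put $\ell=\lceil\log_2m\rceil$. Relativize $\Theta$ to a new unary predicate $\mathit{Dom}$, and require all atoms of the original predicates with an argument outside $\mathit{Dom}$ to be false. Under the constraint $|\mathit{Dom}|=m$, there are $\binom{2^\ell}{m}\fomc(\Theta,m)$ models on $\{0,1\}^\ell$.

Skolemization with new predicates of weights $\pm1$ \cite[Lemma~3.3]{Beame} gives a sentence $\forall x_1\dots x_h.\psi$, with $\psi$ quantifier-free, that has the same weighted count. This holds for every weight of $\mathit{Dom}$, and hence also under the constraint.

Add variables $y_1,\dots,y_a$, where $a$ is the largest arity. For each pair $\{v,v'\}$ of distinct variables add a predicate, which always occurs as one fixed atom $\Eq_{vv'}=\Eq_{v'v}$ in these two variables. For each ordered pair add the clause $Z_{vv'}(v)\lor\neg\Eq_{vv'}$, where the new predicate $Z_{vv'}$ has weight $1$ when true and $-1$ when false. This cancels the interpretations that violate $\forall v\exists v'.\Eq_{vv'}$ and preserves the weight of the others. With the constraints $|\Eq_{vv'}|=2^\ell$, each $\Eq_{vv'}$ is therefore a bijection.

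Add $\Eq_{vv'}\land\Eq_{v'v''}\to\Eq_{vv''}$ for all distinct $v,v',v''$. The remaining systems of bijections correspond to the families of permutations $\pi_v$ of the domain with $\pi_{x_1}$ the identity, where $\Eq_{vv'}$ means $\pi_v(v)=\pi_{v'}(v')$. There are $((2^\ell)!)^{h+a-1}$ of them.

In $\psi$, replace $x_i=x_j$ by $\Eq_{x_ix_j}$, or by true if $i=j$. Replace each atom $P(x_{i_1},\dots,x_{i_r})$ by an atom $P'$ of a new predicate of weight $1$ in the distinct variables among $x_{i_1},\dots,x_{i_r}$, and add
\[
\Eq_{x_{i_1}y_1}\land\dots\land\Eq_{x_{i_r}y_r}\to\big(P'\leftrightarrow P(y_1,\dots,y_r)\big).
\]
For fixed permutations, the predicates $P'$ are determined by the predicates $P$. The modified $\psi$ then holds everywhere exactly when the relations $(\pi_{y_1}\times\dots\times\pi_{y_r})(P)$ satisfy the original universal sentence. These relations have the same cardinalities as the $P$. So the weighted count has been multiplied by a known positive factor.

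In conjunctive normal form the final sentence is aligned. Its weighted count under the constraints is a signed sum of polynomially many census values.
\end{proof}

\begin{theorem}\label{thm:hard}
There are a C$^2$ sentence $\Phi$ with cardinality constraints and a constant $c_0$ such that computing
\[
\fomc(\Phi\land\EG(R,n)\land\Size(R,s),n)
\]
is $\#\mathrm P_1$-hard, even on inputs with $s\le n^{c_0\log\log n}$. Here $n$ is given in unary and $s$ in binary. Consequently:
\begin{enumerate}
\item[(i)] no algorithm runs in time polynomial in $n$ and $s$, unless $\mathrm{EXP}=\mathrm{NEXP}$;
\item[(ii)] no algorithm runs in time $\poly(n)\,2^{s^{o(1/\log\log s)}}$, unless every $\#\mathrm P_1$ function can be computed in time $2^{m^{o(1)}}$ on inputs of length $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the sentence of Proposition~\ref{prop:aligned}, and let $h$ now be its total number of variables. Add the clause $P\lor\neg P$ for each predicate $P$. A census instance prescribes $\ell$ and, for each literal $\lambda$, the number $n_\lambda$ of its true ground instances. Here $n_P+n_{\neg P}$ is the number of ground atoms of $P$. We also choose a number $j_c\in\{0,\dots,2^{\ell h}\}$ for each clause $c$.

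\emph{The sentence.} Unary predicates partition the domain into a fixed number of \emph{kinds}. The relation $R$ is symmetric. The nodes of some kinds are called \emph{points}. They form a clique $C$, and the other nodes form an independent set. The kinds are as follows.
\begin{itemize}
\item For each literal and each clause there is one point, its \emph{selector}.
\item For each variable there is a \emph{register} of $2\ell$ points.
\item For each register there are $\ell$ \emph{pair nodes}. Each has exactly two neighbours, both in that register. Every point of the register is adjacent to exactly one pair node. Their \emph{target degree} is $2$.
\item For each literal $\lambda$ there are $n_\lambda$ \emph{facts}. Each is adjacent to the selector of $\lambda$, and its other neighbours lie in the registers of the variables of $\lambda$. Their target degree is $1+\ell\cdot\mathrm{arity}(\lambda)$.
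\item For each clause $c$, viewed as a set of literals, there are $j_c$ \emph{probes}. Each is adjacent to the selectors of $c$ and of its literals, and its other neighbours lie in registers. Their target degree is $1+|c|+\ell h$.
\end{itemize}
The adjacency conditions form a fixed C$^2$ sentence, and the numbers of nodes are cardinality constraints. For a non-point kind $\sigma$, let $M_\sigma$ be its number of nodes and $r_\sigma$ its target degree. We require its \emph{total} degree to be $M_\sigma r_\sigma$. This is a cardinality constraint on an auxiliary predicate defined as $\sigma(x)\land R(x,y)$. All these graphs are connected, undirected and chordal, and hence essential. With $k=|C|$, put
\[
s=k!+\sum_\sigma M_\sigma\,g(r_\sigma).
\]
We have $k=O(\ell)$ and $2^\ell\le n\le2^{O(\ell)}$, where the lower bound comes from the facts of a unary predicate. So $s\le(1+nk)\,k!\le n^{O(\log\log n)}$.

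\emph{The models of size $s$.} By Proposition~\ref{prop:split} and Jensen's inequality, each such graph represents an MEC of size at least $s$. Equality holds exactly when every non-point has its target degree and no neighbourhood of a non-point is strictly contained in another.

Suppose equality holds. The neighbourhood of a fact or probe contains a selector, so it cannot contain both neighbours of a pair node. Its degree then forces it to contain exactly one point from each pair in each permitted register. Order the pairs and the points within each pair by their labels. Such a choice in a register is then a string in $\{0,1\}^\ell$. So a fact names a ground instance of its literal, and a probe names an assignment to all $h$ variables.

Conversely, suppose all facts and probes have this form, so that all degrees are on target. The selectors and degrees exclude every strict containment except that of a fact in a probe. This containment occurs exactly when the fact is one of the ground literals of the probe's clause under the probe's assignment.

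Let $\mathcal F$ range over the ways to choose a list of $n_\lambda$ ground instances of each literal $\lambda$, with repetitions allowed. Let $\nu_c(\mathcal F)$ be the number of assignments under which no literal of $c$ is listed. We have shown that the number of models of size $s$ is
\begin{equation}\label{eq:moments}
\mu\,\Big(\frac{(2\ell)!}{2^\ell}\Big)^{h}\sum_{\mathcal F}\prod_c\nu_c(\mathcal F)^{j_c}.
\end{equation}
Here $\mu$ is the multinomial coefficient that assigns kinds to the domain, and the second factor chooses the neighbours of the pair nodes.

\emph{Recovering the census.} By \eqref{eq:moments}, polynomially many oracle calls give $\sum_{\mathcal F}\prod_c\nu_c(\mathcal F)^{j_c}$ for all choices of the $j_c$. An explicit linear combination of these numbers is
\[
\sum_{\mathcal F}\prod_c\prod_{t=1}^{2^{\ell h}}\Big(1-\frac{\nu_c(\mathcal F)}{t}\Big).
\]
Since $0\le\nu_c\le2^{\ell h}$, this counts the $\mathcal F$ with $\nu_c(\mathcal F)=0$ for all $c$. For such an $\mathcal F$, the clauses $P\lor\neg P$ force every ground atom to be listed with some sign. The value of $n_P+n_{\neg P}$ forces it to be listed exactly once. The other clauses say that the resulting interpretation is a model. So the count is the census value times $\prod_\lambda n_\lambda!$. This proves hardness.

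\emph{Consequences.} An algorithm as in (i) would compute every $\#\mathrm P_1$ function in time $m^{O(\log\log m)}$. An input $w$ of a NEXP machine can be encoded as a unary string of length $m=2^{|w|^{O(1)}}$, long enough that the number of accepting runs is a $\#\mathrm P_1$ function of this string. That number could then be computed in time $2^{|w|^{O(1)}}$. For (ii), the bound $s\le n^{c_0\log\log n}$ gives $\log s/\log\log s=O(\log n)$. Hence $s^{o(1/\log\log s)}=n^{o(1)}$, and $n$ is polynomial in $m$.
\end{proof}

\section{Counting MECs by Directed and Undirected Edges}\label{sec:edges}

As an illustration, take $\Phi=\top$, one type and no indegree bound, and treat $\alpha$ and $\beta$ as indeterminates. The coefficient of $\alpha^a\beta^b$ in $E(n)$ is the number of MECs with $a$ identifiable and $b$ unidentifiable edge directions. In this case $A_p(z)=A_0(\alpha^pz)$, and \eqref{eq:inner} gives
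\[
A_0=z+(\beta-2\alpha)\frac{z^2}{2!}+(3\beta^2+\beta^3-6\alpha\beta-6\alpha^2\beta+3\alpha^2+6\alpha^3)\frac{z^3}{3!}+\cdots.
\]
With one further term, \eqref{eq:outer} yields
\begin{align*}
E(2)&=1+\beta,\\
E(3)&=1+3\alpha^2+3\beta+3\beta^2+\beta^3,\\
E(4)&=1+12\alpha^2+16\alpha^3+30\alpha^4+(6+24\alpha^2+12\alpha^3+6\alpha^4)\beta\\
&\quad+(15+12\alpha^2+12\alpha^3)\beta^2+20\beta^3+12\beta^4+6\beta^5+\beta^6.
\end{align*}
At $\alpha=\beta=1$ these give the known numbers $2,11,185$ of MECs \cite{GP}. At $\alpha=1$ and $\beta=0$ they give the numbers $1,4,59$ of essential DAGs \cite{Steinsky03}. With $\alpha=1$, $\beta=0$ and the bound $d=2$, the recurrences give $E(4)=55$, in agreement with \cite[Table~1]{BSM}.

\section{Conclusion}\label{sec:conclusion}

Weighted counting of MECs under C$^2$ constraints takes polynomial time with no restriction on class size or indegree. Prescribing the exact size $s$ costs a factor subexponential in $s$, and Theorem~\ref{thm:hard} gives a conditional lower bound of the same form. Our recurrences rely on cancellation, so they do not directly give a sampler. Whether MECs can be sampled in polynomial time under arbitrary C$^2$ constraints is a natural next question.

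\end{document}
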